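\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Optimal Finite Mixture Regression\\ for Many Heterogeneous Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite mixture of regressions can describe several incomplete targets of different types through one shared clustering of the samples. With $n$ samples, $d$ features, sparsity $s$ and a fixed number $m$ of targets, Liang et al.\ (2018) bound the excess risk of its lasso and group-lasso estimators by a multiple of $sm(\log n)^{2+2c_1}\log(d\vee n)/n$, where $c_1\in[0,1]$ depends on the target types. We show that the same estimators attain the rates $s\log(edm/s)/n$ and $s\{m+\log(ed/s)\}/n$, with an additional $1/n$ for each unknown dispersion. The constants do not depend on $m$, which may exceed $n$. We do not assume curvature of the likelihood. We derive it from separation of the components on a fraction of the samples and from a sparse eigenvalue condition on subsets of the design. Lower bounds show that both rates are minimax optimal.
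\end{abstract}

\section{Introduction}

Surveys and clinical studies often record many outcomes for each subject. The outcomes may be continuous, binary or counts, some are missing, and their dependence on the features varies between unobserved sub-populations. Liang et al.\ (2018) proposed a finite mixture regression (FMR) model for such data, called \textsc{Hermit}. It has $k$ components, within each of which the $m$ targets follow independent generalized linear models. Their main theorem bounds the excess risk of the $\ell_1$-penalized likelihood estimator by a quantity of order
\begin{equation}\label{eq:old}
\frac{smk\,(\log n)^{2+2c_1}\log(d\vee n)}{n},
\end{equation}
where $c_1=0,1/2,1$ for Bernoulli, Gaussian and Poisson targets. They give the same bound for the group lasso, with $s$ counting groups. Three difficulties remain.

\begin{itemize}
\item \emph{The rate.} For the lasso, \eqref{eq:old} charges a factor $m$ for each nonzero coefficient. For the group lasso it multiplies $m$ by $\log d$, so it shows no gain from selecting features jointly.
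\item \emph{Many targets.} The analysis treats $m$ as fixed, and \eqref{eq:old} hides a curvature constant whose dependence on $m$ is not controlled.
\item \emph{Identifiability.} The Fisher information must be nonsingular at every sample. This fails if one subject answers only a single binary question. Even when it holds, component labels can switch from one sample to another.
\end{itemize}

We address these difficulties for fixed $k$, without changing the estimators.

\begin{itemize}
\item With known dispersions, we bound the excess risk and the squared estimation error by
\[
C\,\frac{s\log(edmk/s)}{n}\quad\text{(lasso)},\qquad
C\,\frac{s\{m+\log(edk/s)\}}{n}\quad\text{(group lasso)},
\]
where $C$ does not depend on $n,d,s$ or $m$ (Theorems~\ref{th:lasso} and~\ref{th:group}). Unknown dispersions are also covered.
\item Our conditions can be checked from the true parameter and the design, and they allow singular Fisher information on most samples. For fixed $m$, the same rates also hold under the margin and restricted eigenvalue conditions used in earlier proofs (Theorem~\ref{th:fixed}).
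\item We prove matching lower bounds on classes of parameters that satisfy our conditions (Theorem~\ref{th:lower}).
\end{itemize}

Section~2 reviews earlier work and Section~3 describes the model. Section~4 states the results, and Section~5 discusses their limits. The proofs are in the appendices.

\section{Background \& Related Work}

St\"adler et al.\ (2010) proved the oracle inequality for $\ell_1$-penalized FMR on which \eqref{eq:old} is built. Van de Geer (2013) removed the powers of $\log n$ by a multivariate contraction theorem. For $p$ parameters, and under margin and compatibility conditions, this gives the rate $s\log(p)/n$, which is the best earlier rate we know for this estimator. Her constant is exponential in the number of linear predictors, here $mk$, and the margin is an assumption. Meynet (2013), Devijver (2015) and Nguyen et al.\ (2020) avoid such conditions and obtain rates of order $n^{-1/2}$ up to logarithms.

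Wang et al.\ (2023) analyze the iterates of a penalized EM algorithm for two well-separated Gaussian regressions. They obtain the squared error $s(\log n)^2\log(d)/n$ and give an extension to several responses. Pham et al.\ (2026) obtain $s\log(nd)/n$ for sparse Gaussian location mixtures without covariates. They allow $k$ to be over-specified, as do Khalili et al.\ (2026) for FMR; we do not. Our benchmarks are the optimal rates for linear regression without mixing (Lounici et al., 2011; Bellec et al., 2018).

Our stochastic argument adapts the randomized covers of Barron et al.\ (2008) and Chatterjee and Barron (2014). It rests on the observation that unbiased rounding of the parameters lowers a mixture log-likelihood, on average, by at most a variance term that is additive over targets. Our curvature argument uses products of test functions that vanish on competing components, a familiar device in the method of moments. The threshold of $2k-1$ separating variables is known from Tahmasebi et al.\ (2018), with quantitative versions in Gordon et al.\ (2023); see Lovitz and Petrov (2023) for general uniqueness criteria. We need a Euclidean version whose constant is free of $m$. For this we also use an inequality of Kontorovich (2025) and data thinning (Neufeld et al., 2024).

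\section{Model Formulation and Estimation Criterion}

The feature rows $x_1,\dots,x_n\in\R^d$ and the sets $\Omega_i\subset\{1,\dots,m\}$ of observed targets are fixed, and $n,k\ge2$. We normalize the design so that $n^{-1}\sum_ix_{il}^2\le1$ for each feature $l$, and put $x_\infty=1\vee\max_{i,l}|x_{il}|$. The responses $y_i=(y_{ij})_{j\in\Omega_i}$ are independent, with densities
\begin{equation}\label{eq:model}
f_{\theta,i}(y_i)=\sum_{r=1}^k\pi_r\prod_{j\in\Omega_i}f_j(y_{ij}\mid w_{ijr}),
\qquad w_{ijr}=(x_i\beta_{jr},\,u_{jr}).
\end{equation}
Here $u_{jr}$ is a log-dispersion, which is unknown for $m_1$ of the targets. For the other targets the dispersion is known and common to the components, and the coordinate $u_{jr}$ is omitted. Write $\beta_r=(\beta_{1r},\dots,\beta_{mr})\in\R^{d\times m}$, $u_r=(u_{jr})_j$, $\eta=(u,\log\pi)$ and $\theta=(\beta,\eta)$. The vector $\eta$ has $d_\eta=(m_1+1)k$ coordinates. As in earlier work, the parameter space is bounded:
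\[
\Theta=\{\theta:\ |x_i\beta_{jr}|\le K\text{ for }j\in\Omega_i,\quad |u_{jr}|\le K,\quad \pi_r\ge e^{-K}\}.
\]
The true parameter is $\theta_0\in\Theta$, and $f_{0,i}=f_{\theta_0,i}$. A \emph{relabeling} $\theta^\sigma$ of $\theta$ is obtained by applying a permutation $\sigma$ to its components.

The penalty $\|\beta\|_\G$ is the sum of the Euclidean norms of $P$ groups of $g$ coefficients each. For the \emph{lasso} the groups are single entries, so $g=1$ and $P=dmk$. For the \emph{group lasso} they are the rows of the matrices $\beta_r$, so $g=m$ and $P=dk$. We study any $\hat\theta\in\Theta$ such that
\begin{equation}\label{eq:est}
-\frac1n\sum_i\log f_{\hat\theta,i}(y_i)+\lambda\|\hat\beta\|_\G
\le-\frac1n\sum_i\log f_{0,i}(y_i)+\lambda\|\beta_0\|_\G .
\end{equation}
This includes every minimizer of the penalized criterion over a subset of $\Theta$ that contains $\theta_0$.

\section{Theoretical Analysis}

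\subsection{Notations and Conditions}

We write $\TV$, $h$, $\KL$ and $D_\alpha$ for the total variation distance, the Hellinger distance, and the Kullback--Leibler and R\'enyi divergences (Appendix~A). For an array, $\|\cdot\|_2$ is the Euclidean norm of its entries. The losses are
\begin{gather*}
\risk(\theta)=\frac1n\sum_i\KL(f_{0,i}\|f_{\theta,i}),\qquad
\bar h^2(\theta)=\frac1n\sum_ih^2(f_{0,i},f_{\theta,i}),\\
\D^2(\theta)=\|\beta-\beta_0\|_2^2+\|\eta-\eta_0\|_2^2 .
\end{gather*}
The first is the excess risk bounded in \eqref{eq:old}. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$, $K$ and the constants $L,c_0,\zeta,\kappa$ below.

\begin{condition}\label{c:reg}
There are $L\ge1$ and functions $G_j$ such that, for each $j$ and all $w,w'$ with coordinates in $[-K-1,K+1]$, the density $f_j(y\mid w)$ is positive and $C^2$ in $w$, and
\begin{gather*}
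\|\nabla_w\log f_j(y\mid w)\|_2+\|\nabla_w^2\log f_j(y\mid w)\|_{\rm op}\le G_j(y),
\qquad \E_we^{G_j(Y)/L}\le2,\\
\TV\bigl(f_j(\cdot\mid w),f_j(\cdot\mid w')\bigr)\ge\|w-w'\|_2/L,\\
D_{1+1/L}\bigl(f_j(\cdot\mid w)\,\|\,f_j(\cdot\mid w')\bigr)\le L\|w-w'\|_2^2 .
\end{gather*}
\end{condition}

\begin{lemma}\label{l:reg}
Condition~\ref{c:reg} holds, with $L$ depending only on $K$, for Bernoulli targets, Poisson targets, and Gaussian targets with known or unknown log-variance in $[-K,K]$.
\end{lemma}

Next we single out the samples at which the mixture can be resolved. Put
\[
e_i^2(\theta)=\|\log\pi-\log\pi_0\|_2^2+\sum_r\sum_{j\in\Omega_i}\|w_{ijr}-w_{0,ijr}\|_2^2 .
\]
Call a target \emph{divisible} if it is Poisson, or Gaussian with known variance.

\begin{definition}
Sample $i$ is \emph{$c_0$-informative} if, for all $\theta\in\Theta$,
\[
c_0^2\,h^2(f_{0,i},f_{\theta,i})\ge1\wedge\min_\sigma e_i^2(\theta^\sigma).
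\]
It is \emph{$\delta$-separated} if, for all $r\ne r'$ and every set $F$ of at most $2k-2$ non-divisible targets,
\[
\sum_{j\in\Omega_i\setminus F}\|w_{0,ijr}-w_{0,ijr'}\|_2^2\ge\delta^2 .
\]
\end{definition}

\begin{lemma}\label{l:sep}
Under Condition~\ref{c:reg}, a $\delta$-separated sample is $c_0$-informative, with $c_0$ depending only on $k,K,L$ and $\delta\wedge1$.
\end{lemma}

The separation may be spread thinly over many targets, and different pairs of components may use different targets. The number $2k-2$ cannot be lowered. Indeed, the law of $2k-2$ Bernoulli targets that are identically distributed within each component depends on only $2k-2$ moments of a mixing distribution with $2k-1$ free parameters.

\begin{condition}\label{c:cov}
For some $c_0,\zeta>0$, every set of at most $k!$ targets is jointly observed in at least $\zeta n$ samples that are $c_0$-informative.
\end{condition}

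\begin{condition}\label{c:des}
Let $\mu=\zeta e^{-K}/(2\,k!)$. There are $\kappa\ge1$ and an integer $q\ge2$ such that
\[
\kappa^{-2}\|v\|_2^2\le\frac1n\sum_{i\in J}(x_iv)^2\le\kappa^2\|v\|_2^2
\]
whenever $v\in\R^d$ has at most $q$ nonzero entries and $|J|\ge\mu n$.
\end{condition}

Condition~\ref{c:des} is a version of the strong restricted isometry property of Voroninski and Xu (2016). It does not involve $m$.

\begin{remark}\label{r:switch}
Nonsingular Fisher information and an ordinary restricted eigenvalue condition are not enough; compare Hennig (2000). Take one Gaussian target with unit variance, $\pi=(1/2,1/2)$, $n$ even and $x_i=(1,(-1)^i)$. The choices $\beta_1=-\beta_2=(1,0)^{\rm T}$ and $\beta_1=-\beta_2=(0,1)^{\rm T}$ satisfy both conditions and give the same law to the data, but their supports are disjoint. No estimator has vanishing excess risk and vanishing false selection under both. The theorem of Liang et al.\ (2018) must therefore be read with the margin inequality used in its proof, \eqref{eq:margin} below, as an additional assumption.
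\end{remark}

\begin{remark}\label{r:random}
Let the rows $x_i$ be independent and uniform on $[-1,1]^d$. For a unit vector $v$, the density of $x_iv$ is bounded by an absolute constant, so $\PP(|x_iv|\le a)\le\mu/4$ for some $a>0$ depending only on $\mu$. Slabs with $q$-sparse normals have VC dimension $O(q\log(ed/q))$. If $n\gtrsim q\log(ed/q)$, then with high probability no such slab of half-width $a$ contains more than $\mu n/2$ rows. This gives the lower bound in Condition~\ref{c:des}, and the upper bound is the usual one for sub-Gaussian rows.

Suppose also that responses are observed independently, with probabilities bounded below, and that for each pair $r\ne r'$ we have $\|\beta_{0,jr}-\beta_{0,jr'}\|_2\ge\delta_0$ for one divisible target or for $2k-1$ arbitrary targets. Let $\delta$ be a small multiple of $\delta_0$. With probability bounded below, a sample is then $\delta$-separated and observes any $k!$ prescribed targets. By the Chernoff and union bounds, Condition~\ref{c:cov} holds with high probability when $n\gtrsim\log m$.
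\end{remark}

Let $S$ be the set of nonzero groups of $\beta_0$, and let $s$ be an integer with $1\vee|S|\le s\le P$. Throughout, $t>0$ and
\[
\lambda\ge16L\lambda_0,\qquad \lambda_0=\sqrt{\frac{g+\log(eP/s)}{n}} .
\]
We use a fast rate $\rho^2$, a slow rate $\Xi$ and the gap $\Gamma$ between components:
\begin{gather*}
\rho^2=s\lambda^2+\frac{d_\eta+t}{n},\qquad
\Xi=\lambda\|\beta_0\|_\G+\rho^2+\frac{d_\eta\log n}{n},\\
\Gamma=\min_{r\ne r'}\|(\beta_{0,r},u_{0,r})-(\beta_{0,r'},u_{0,r'})\|_2 .
\end{gather*}

\begin{condition}\label{c:sig}
For a sufficiently small constant $c_*\in(0,1]$, depending only on $k,K,L,c_0,\zeta,\kappa$, we have $\rho^2\le c_*q\lambda^2$, and
\[
\text{either}\quad{\rm(i)}\ \ \Xi\le c_*\qquad\text{or}\qquad
{\rm(ii)}\ \ \Xi+\frac{\Xi^2}{q\lambda^2}\le c_*\Gamma^2 .
\]
\end{condition}

For known dispersions and $t\le ns\lambda^2$, the first requirement asks that $q$ be a large multiple of $s$. The alternatives (i) and (ii) prevent the estimator from profiting by merging two components and setting the spare coefficients to zero. Our bounds fail with probability at most
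\[
p_t=2e^{-t}+(d+1)m\,e^{-n/x_\infty^2}+km^k\exp(-\zeta e^{-K}n/8).
\]

\subsection{Results for the Lasso-Type Estimator}

\begin{theorem}\label{th:lasso}
Let $\hat\theta$ satisfy \eqref{eq:est} with the lasso penalty, and assume Conditions~\ref{c:reg}--\ref{c:sig}. With probability at least $1-p_t$, after a relabeling of $\hat\theta$,
\begin{equation}\label{eq:main}
\risk(\hat\theta)+\D^2(\hat\theta)+\lambda\|\hat\beta-\beta_0\|_\G\le C\rho^2 .
\end{equation}
In particular, for $\lambda=16L\lambda_0$ and $t=ns\lambda_0^2$, the right side is at most
\[
C\,\frac{s\log(edmk/s)+m_1}{n}.
\]
\end{theorem}

With these choices $e^{-t}\le1/P$, and for known dispersions the false selection $\|\hat\beta_{S^c}\|_1$ is at most $Cs\sqrt{\log(edmk/s)/n}$. If $s$ is unknown, one may take $\lambda=16L\sqrt{\{g+\log(eP)\}/n}$, which replaces $\log(eP/s)$ by $\log(eP)$.

Alternative (i) costs nothing in comparison with \eqref{eq:old}. When $q\ge s$, Conditions~\ref{c:cov} and~\ref{c:des} give $\|\beta_{0,jr}\|_2\le\kappa K$, and hence $\lambda\|\beta_0\|_1\le\kappa K\lambda\sqrt{smk}$. So, for the above $\lambda$ and $t$, (i) eventually holds whenever \eqref{eq:old} tends to zero. It can also hold when $m$ is far larger than $n$.

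The next theorem does not use Conditions~\ref{c:cov}--\ref{c:sig}. Part (a) is the setting of St\"adler et al.\ (2010) and Liang et al.\ (2018). Write $\|v\|_{Q_n}^2=n^{-1}\sum_i\sum_{j\in\Omega_i}\sum_r(x_iv_{jr})^2$.

\begin{theorem}\label{th:fixed}
Let $\hat\theta$ satisfy \eqref{eq:est} with the lasso penalty, and assume Condition~\ref{c:reg}. The following hold with probability at least $1-e^{-t}-(d+1)me^{-n/x_\infty^2}$.

\noindent{\rm(a)} Suppose that $\|v_S\|_2\le\kappa\|v\|_{Q_n}$ whenever $\|v_{S^c}\|_\G\le6\|v_S\|_\G$, and that every possible value of $\hat\theta$ has a relabeling $\theta$ with
\begin{equation}\label{eq:margin}
\|\beta-\beta_0\|_{Q_n}^2+\|\eta-\eta_0\|_2^2\le c_0^2\,\risk(\theta).
\end{equation}
Then, for this relabeling, $\risk(\hat\theta)+\lambda\|\hat\beta-\beta_0\|_\G\le C_m\rho^2$, where $C_m$ may also depend on $m$.

\noindent{\rm(b)} With no further assumption, and for any $s\in\{1,\dots,P\}$ regardless of $|S|$, we have $\bar h^2(\hat\theta)\le C\Xi$.
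\end{theorem}

\subsection{Results for the Group-Lasso Type Estimator}

\begin{theorem}\label{th:group}
Let $\hat\theta$ satisfy \eqref{eq:est} with the group-lasso penalty.

\noindent{\rm(a)} Under Conditions~\ref{c:reg}--\ref{c:sig}, inequality \eqref{eq:main} holds after a relabeling, with probability at least $1-p_t$. For $\lambda=16L\lambda_0$ and $t=ns\lambda_0^2$, and for known or unknown dispersions, its right side is at most
\[
C\,\frac{s\{m+\log(edk/s)\}}{n}.
\]
{\rm(b)} Both parts of Theorem~\ref{th:fixed} hold for this penalty.
\end{theorem}

Once $m\ge\log d$, the risk per target is $O(s/n)$, as if the relevant features and the cluster labels were known. Alternative (ii) of Condition~\ref{c:sig} is meant for this regime. Suppose that the dispersions are known, $\Gamma\gtrsim1+\|\beta_0\|_2$ and $\rho\le\Gamma$. Then $\Xi\lesssim\rho\Gamma$, so Condition~\ref{c:sig} holds when $\rho/\Gamma$ and $s/q$ are small. For example, if $\Gamma^2\asymp m$ in the setting of Remark~\ref{r:random}, it suffices that $n\gtrsim s\log(ed/s)+\log m$.

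\subsection{Lower Bounds}

The next result shows that the rates are optimal even in a small neighborhood of a given separated mixture. Its constants depend on $\delta\wedge1$ in place of $c_0$.

\begin{theorem}\label{th:lower}
Consider either group structure, let $s\le P/k$ be even, and assume Conditions~\ref{c:reg} and~\ref{c:des}. Let $\theta^*\in\Theta$ have at most $s/2$ nonzero groups and satisfy $|x_i\beta^*_{jr}|\le K/2$ for $j\in\Omega_i$. Suppose that every set of at most $k!$ targets is jointly observed in at least $2\zeta n$ samples that are $2\delta$-separated under $\theta^*$, and that
\[
P\ge C,\qquad q\ge Cs,\qquad s\lambda_0^2\le\delta^2,\qquad x_\infty^2\,s\lambda_0^2\log(8nm)\le g .
\]
Let $\mathcal V$ be the set of $\theta_0\in\Theta$ that have at most $s$ nonzero groups, satisfy Condition~\ref{c:cov} with the $c_0$ of Lemma~\ref{l:sep}, and obey $\eta_0=\eta^*$, $\|\beta_0-\beta^*\|_2^2\le s\lambda_0^2$ and $\|\beta_0-\beta^*\|_\G\le s\lambda_0$. Then all estimators $\tilde\beta$ and all density estimators $(\tilde f_i)_{i\le n}$ satisfy
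\begin{gather*}
\sup_{\theta_0\in\mathcal V}\PP_{\theta_0}\Bigl(\min_\sigma\|\tilde\beta^\sigma-\beta_0\|_2^2\ge cs\lambda_0^2\Bigr)\ge\frac12,\\
\sup_{\theta_0\in\mathcal V}\PP_{\theta_0}\Bigl(\frac1n\sum_i\KL(f_{0,i}\|\tilde f_i)\ge c\,(1\wedge s\lambda_0^2)\Bigr)\ge\frac12 .
\end{gather*}
\end{theorem}

In passing from $\theta^*$ to a point of $\mathcal V$, the quantity $\Xi$ at most doubles and $\Gamma$ changes by at most $\rho$. Hence Condition~\ref{c:sig} holds throughout $\mathcal V$ if it holds at $\theta^*$ with constant $c_*/16$. The upper and lower bounds then apply to the same class.

\section{Discussions \& Conclusions}

Under Conditions~\ref{c:reg}--\ref{c:sig}, hidden cluster labels, mixed target types and missing responses change the optimal sparse regression rates only by a factor that is independent of the number of targets. The original penalized likelihood estimators attain these rates.

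Several limits remain. Like \eqref{eq:old}, our bounds concern penalties that are not weighted by $\pi$, and they do not show that an EM algorithm reaches a point satisfying \eqref{eq:est}. The number of components must be correctly specified, and the constants grow rapidly with it. Condition~\ref{c:des} can fail for discrete features, as Remark~\ref{r:switch} illustrates. Finally, we have not proved a lower bound for the term $m_1/n$ in Theorem~\ref{th:lasso}, and when $s\lambda_0^2\gg1$ our lower bound is sharp only for the estimation error.

\appendix

\section{Definitions}

For densities $p,f$ and $\alpha>1$, put
\begin{gather*}
\TV(p,f)=\tfrac12\int|p-f|,\qquad h^2(p,f)=\int(\sqrt p-\sqrt f)^2,\qquad B(p,f)=-2\log\int\sqrt{pf},\\
\KL(p\|f)=\int p\log(p/f),\qquad D_\alpha(p\|f)=\frac1{\alpha-1}\log\int p^\alpha f^{1-\alpha}.
\end{gather*}
We use the standard facts that $\TV^2\le h^2\le B\le\KL\le D_\alpha$, that none of these increases under a Markov kernel, and that $B$, $\KL$ and $D_\alpha$ are additive over products.

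From now on $\alpha=1+1/L$ and $\nu=1-1/\alpha=1/(L+1)$. H\"older's inequality, applied to
$\sqrt{pf'}=(f'^\alpha f^{1-\alpha})^{1/(2\alpha)}(\sqrt{pf})^{\nu}p^{1/(2\alpha)}$, gives
\begin{equation}\label{eq:tri}
B(p,f')\ge\nu\{B(p,f)-D_\alpha(f'\|f)\}.
\end{equation}
The function $\operatorname{lse}(\xi)=\log\sum_re^{\xi_r}$ is convex and increasing, and its Hessian is at most the identity. Let $f,f'$ be mixtures of the form \eqref{eq:model}, with weights proportional to $e^{\xi_r}$ and $e^{\xi'_r}$, and with component parameters $w_{jr},w'_{jr}$ in the range of Condition~\ref{c:reg}. The $D_\alpha$ divergence between the weight vectors is at most $\frac\alpha2\|\xi'-\xi\|_2^2$. Comparing the joint laws of label and response therefore gives
\begin{equation}\label{eq:up}
D_\alpha(f'\|f)\le L\Bigl(\|\xi'-\xi\|_2^2+\sum_r\sum_{j\in\Omega_i}\|w'_{jr}-w_{jr}\|_2^2\Bigr).
\end{equation}

\section{The Empirical Process}

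Put $x_{i0}=1$, and define the event
\[
\mathcal T_0=\Bigl\{\frac1n\sum_{i:\,j\in\Omega_i}x_{il}^2G_j(y_{ij})\le2L\ \text{ for all }j\text{ and all }0\le l\le d\Bigr\}.
\]
By Jensen's inequality, $\E\exp\{x_{il}^2G_j(y_{ij})/(Lx_\infty^2)\}\le2^{x_{il}^2/x_\infty^2}$. Markov's inequality and a union bound give $\PP(\mathcal T_0^c)\le(d+1)me^{-n/x_\infty^2}$. Put
\[
R(\eta)=\frac{8L}{n}\Bigl\{s+t+d_\eta\log\bigl(e+\sqrt{n/d_\eta}\,\|\eta-\eta_0\|_2\bigr)\Bigr\}.
\]
Since $\lambda^2\ge1/n$, $\log(e+x)\le1+x$ and $\|\eta-\eta_0\|_2\le2K\sqrt{d_\eta}$ on $\Theta$, we have
\begin{equation}\label{eq:R}
R(\eta)\le C(\rho^2+\rho\|\eta-\eta_0\|_2)\qquad\text{and}\qquad R(\eta)\le C\Xi .
\end{equation}

\begin{lemma}\label{l:key}
Assume Condition~\ref{c:reg}, let $s\in\{1,\dots,P\}$, and let the $y_i$ be independent with arbitrary densities $p_i$. There is an event $\mathcal T$ of probability at least $1-e^{-t}$ such that on $\mathcal T\cap\mathcal T_0$, for all $\theta\in\Theta$,
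\[
\frac1n\sum_i\log\frac{f_{\theta,i}}{p_i}(y_i)+\frac\nu n\sum_iB(p_i,f_{\theta,i})
\le8L\lambda_0\|\beta-\beta_0\|_\G+R(\eta).
\]
\end{lemma}

The proof is in Appendix~\ref{a:key}. We will apply the lemma both unconditionally and conditionally on the cluster labels.

\section{Lemmas}

The first lemma is due to Kontorovich (2025), up to the constant. We include a short proof.

\begin{lemma}\label{l:tens}
Let $a_j=\TV(P_j,Q_j)$ and $a=(\sum_ja_j^2)^{1/2}$. Then $\TV(\bigotimes_jP_j,\bigotimes_jQ_j)\ge(1\wedge a)/16$.
\end{lemma}

\begin{proof}
Suppose first that $0<a\le1$. Choose events with $P_j(E_j)-Q_j(E_j)=a_j$, put $Z=\sum_j(a_j/a)\{1_{E_j}-Q_j(E_j)\}$, and let $\chi$ be truncation to $[-3,3]$. Replace the $Q_j$ by the $P_j$ one at a time. The $j$th replacement increases $\E\chi(Z)$ by $a_j\E\{\chi(Z_j+a_j/a)-\chi(Z_j)\}$, where $Z_j$ is $Z$ with its $j$th indicator set to zero. Under the current product law, $Z_j$ has mean in $[-1,1]$ and variance at most $1/4$. Thus $|Z_j|\le2$ with probability at least $3/4$, and the increase is at least $3a_j^2/(4a)$. The total increase is at least $3a/4$, so $\TV\ge a/8$. If $a>1$, apply this to a subset of coordinates on which $(a_j)$ has norm in $[1/2,1]$.
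\end{proof}

Call a set $J$ of samples \emph{full} if each target is observed in at least $\mu n$ samples of $J$. Put $\tau=2\kappa^2/q$.

\begin{lemma}\label{l:des}
{\rm(a)} Suppose that every set of at most $N$ targets is jointly observed in at least $N\mu n$ samples of $J_0$. Then every partition of $J_0$ into $N$ classes has a full class.

\noindent{\rm(b)} Assume Condition~\ref{c:des}. For every full $J$, every $V\in\R^{d\times m}$ with columns $V_j$, and every $u\in\R^m$,
\begin{align*}
\frac1n\sum_{i\in J}\sum_{j\in\Omega_i}\{(x_iV_j)^2+u_j^2\}&\ge\kappa^{-2}\|V\|_2^2+\mu\|u\|_2^2-\tau\|V\|_\G^2,\\
\frac1n\sum_{i}\sum_j(x_iV_j)^2&\le\kappa^2\|V\|_2^2+\tau\|V\|_\G^2 .
\end{align*}
\end{lemma}

\begin{proof}
(a) Otherwise, choose for each class a target that is observed in fewer than $\mu n$ of its samples. These targets are jointly observed in fewer than $N\mu n$ samples of $J_0$, a contradiction.

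(b) We use the transfer argument of Oliveira (2016). Let $M$ be a symmetric matrix with diagonal entries at most $\kappa^2$, whose quadratic form is nonnegative on $q$-sparse vectors. Given $v\ne0$, let $\bar Z$ be the mean of $q$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_l)$ times the $l$th basis vector with probability $|v_l|/\|v\|_1$. Then
\[
0\le\E\bar Z^{\rm T}M\bar Z\le(1-1/q)\,v^{\rm T}Mv+\kappa^2\|v\|_1^2/q,
\]
so $v^{\rm T}Mv\ge-\tau\|v\|_1^2$. Apply this to $v=V_j$ with
\[
M=\frac1n\sum_{i\in J:\,j\in\Omega_i}x_i^{\rm T}x_i-\kappa^{-2}I
\qquad\text{and}\qquad M=\kappa^2I-\frac1n\sum_ix_i^{\rm T}x_i ,
\]
and sum over $j$. By Minkowski's inequality, $\sum_j\|V_j\|_1^2\le\|V\|_\G^2$ for both penalties.
\end{proof}

\begin{lemma}\label{l:curv}
Assume Conditions~\ref{c:cov} and~\ref{c:des}. If $\theta\in\Theta$ and $\bar h^2(\theta)\le\zeta/(2c_0^2)$, then, after a relabeling of $\theta$,
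\[
\D^2(\theta)\le C\{\bar h^2(\theta)+\tau\|\beta-\beta_0\|_\G^2\}.
\]
\end{lemma}

\begin{proof}
At most $\zeta n/2$ informative samples have $\min_\sigma e_i^2(\theta^\sigma)>1$. Partition the other informative samples according to a minimizing $\sigma$. Since $\zeta/2\ge k!\mu$, Lemma~\ref{l:des}(a) gives a full class $J$. For its permutation $\sigma$ we have $c_0^2\bar h^2(\theta)\ge n^{-1}\sum_{i\in J}e_i^2(\theta^\sigma)$. Now apply Lemma~\ref{l:des}(b) to each component, and use $|J|\ge\mu n$ for the weights.
\end{proof}

\section{Proof of Lemma~\ref{l:reg}}

The Bernoulli, Poisson and two-parameter Gaussian families have densities $\exp\{\vartheta^{\rm T}T(y)-A(\vartheta)\}$ with respect to a base measure. The representation is minimal, the natural parameter space is open, and $w\mapsto\vartheta$ is smooth and bi-Lipschitz on the compact range of $w$. Gaussian families with known variance are subfamilies of the last one.

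The first two derivatives of the log-density are bounded by a multiple of $1+\|T(y)\|_2$, which has a uniformly bounded exponential moment of small order. This gives the first line of Condition~\ref{c:reg} for large $L$. Next,
\[
(\alpha-1)D_\alpha(f_\vartheta\|f_{\vartheta'})=A\bigl(\vartheta'+\alpha(\vartheta-\vartheta')\bigr)-\alpha A(\vartheta)+(\alpha-1)A(\vartheta').
\]
For $\alpha$ near $1$, the three arguments lie in a fixed compact convex subset of the natural parameter space. On this set $\nabla^2A$ is bounded, so $D_\alpha\le\frac\alpha2\sup\|\nabla^2A\|_{\rm op}\|\vartheta-\vartheta'\|_2^2$.

Finally, $\TV(f_\vartheta,f_{\vartheta'})/\|\vartheta-\vartheta'\|_2$ is positive and continuous for $\vartheta\ne\vartheta'$. If $\vartheta,\vartheta'$ tend to a common limit and their normalized difference tends to $v$, then by Fatou's lemma the lower limit of this ratio is at least $\frac12\E|v^{\rm T}(T-\E T)|>0$. By compactness, the ratio is bounded away from zero.\qed

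\section{Proof of Lemma~\ref{l:sep}}

Fix the sample $i$ and $\theta\in\Theta$. Put $N=2k-1$ and $\epsilon=2\TV(f_{0,i},f_{\theta,i})\le2h(f_{0,i},f_{\theta,i})$.

\emph{Step 1: splitting divisible targets.} Split each Poisson count multinomially into $N$ equally likely parts. Replace each Gaussian response $Y$ of known variance $\varsigma^2$ by the $N$ variables $Y+\varsigma\sqrt N(Z_b-\bar Z)$, where $Z_1,\dots,Z_N$ are independent standard normal. These kernels do not depend on $\theta$. Within each component, the $N$ pieces are independent and identically distributed, and they determine the original response. By subadditivity of $\TV$, each piece satisfies the $\TV$ bound of Condition~\ref{c:reg} with $NL$ in place of $L$.

Call the pieces and the observed non-divisible targets \emph{coordinates}, and let each piece inherit the parameter $w$ of its target. The two mixtures become $\sum_r\pi_{0,r}P_r$ and $\sum_a\pi_aQ_a$, where $P_r,Q_a$ are product measures, and their $L^1$ distance is at most $\epsilon$. After deleting any $N-1$ coordinates, the parameters of $P_r$ and $P_{r'}$ are still at distance at least $\delta$.

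\emph{Step 2: reduction to boundedly many cells.} For a pair $r\ne r'$, give each coordinate the weight $\|w_{0,ijr}-w_{0,ijr'}\|_2^2$. Sort the weights as $b_1\ge b_2\ge\cdots$, and form $N$ blocks according to the rank modulo $N$. Each block has weight at least
\[
b_N+b_{2N}+\cdots\ge N^{-1}\sum_{j\ge N}b_j\ge\delta^2/N .
\]
The common refinement of these partitions over all pairs has at most $M=N^{k(k-1)/2}$ \emph{cells}. Each block is a union of at most $M/N$ cells, so it contains a cell of weight at least $\delta^2/M$. Denote marginals on a cell $I$ by a superscript. By Lemma~\ref{l:tens}, for each pair $r\ne r'$ there are $2k-1$ cells $I$ with
\begin{equation}\label{eq:cells}
\TV(P_r^I,P_{r'}^I)\ge2\gamma,\qquad\text{where }\gamma=\frac{1\wedge(\delta/\sqrt M)}{32NL}.
\end{equation}

\emph{Step 3: matching the components.} Fix $r$. For a competitor $Q$, meaning some $Q_a$ or some $P_{r'}$ with $r'\neq r$, and for a cell $I$, choose an event $E$ in that cell with $P_r(E)-Q(E)=\TV(P_r^I,Q^I)$. The factor $1_E-Q(E)$ is bounded by one. If several competitors are assigned distinct cells, the product of their factors has mean zero under each of them. Its mean under $P_r$ is the product of the corresponding distances.

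Let $F(a,r)$ be the set of cells with $\TV(P_r^I,Q_a^I)\ge\gamma$. By \eqref{eq:cells} and the triangle inequality,
\begin{equation}\label{eq:count}
|F(a,r)|+|F(a,r')|\ge2k-1\qquad(r\ne r').
\end{equation}
Suppose that some $r$ has $|F(a,r)|\ge k$ for all $a$. Assign distinct cells greedily, first to the $k$ measures $Q_a$ from the sets $F(a,r)$, and then to the $k-1$ measures $P_{r'}$ from \eqref{eq:cells}. Integrating the product of the factors against both mixtures gives $\epsilon\ge e^{-K}\gamma^{2k-1}$, and the lemma follows.

Otherwise, each $r$ has some $a$ with $|F(a,r)|\le k-1$. By \eqref{eq:count}, these indices $a$ are distinct. Relabel $\theta$ so that $a=r$. Then $|F(a,r)|\ge k$ for all $a\ne r$.

\emph{Step 4: comparing matched components.} Fix $r$ and any cell $I$. Assign $I$ to $Q_r$. Then assign further distinct cells to the $Q_a$ with $a\ne r$, and finally to the $P_{r'}$, as in Step 3. The product of the factors gives
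\[
e^{-K}\gamma^{2k-2}\,\TV(P_r^I,Q_r^I)\le\epsilon .
\]
Summing over cells yields $\TV(P_r,Q_r)\le Me^K\gamma^{2-2k}\epsilon$. By Lemma~\ref{l:tens},
\[
1\wedge\Bigl(\sum_{j\in\Omega_i}\|w_{ijr}-w_{0,ijr}\|_2^2\Bigr)^{1/2}\le16NLMe^K\gamma^{2-2k}\epsilon .
\]
Let $\psi$ be the same product without the factor for $Q_r$. Then $\int\psi\,dP_r\ge\gamma^{2k-2}$ and $|\pi_{0,r}\int\psi\,dP_r-\pi_r\int\psi\,dQ_r|\le\epsilon$. Hence
\[
\gamma^{2k-2}|\pi_r-\pi_{0,r}|\le\epsilon+2\TV(P_r,Q_r).
\]
Also $|\log\pi_r-\log\pi_{0,r}|\le e^K|\pi_r-\pi_{0,r}|$. Summing over $r$ bounds $1\wedge e_i(\theta)$ by $\epsilon$ times a constant that depends only on $k,K,L$ and $\delta\wedge1$.\qed

\section{Proof of Lemma~\ref{l:key}}\label{a:key}

\emph{Step 1: a countable family.} Let $\chi$ be the odd function with $\chi(x)=x$ on $[0,K]$ and $\chi(x)=K+\tanh(x-K)$ for $x>K$. It is $C^2$, with $|\chi|\le K+1$ and $|\chi'|,|\chi''|\le1$. For $z=(z_\beta,z_\eta)\in\mathbb Z^{dmk}\times\mathbb Z^{d_\eta}$, put
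\[
(\beta',u',\xi')=(\beta_0,u_0,\log\pi_0)+z/\sqrt n ,
\]
and keep only those $z$ with $\|u'\|_\infty\le K+1$. Let $f_{z,i}$ be the mixture with weights proportional to $e^{\xi'_r}$ and component parameters $w'_{ijr}=(\chi(x_i\beta'_{jr}),u'_{jr})$. Define
\[
\mathcal L(z)=\|z_\beta\|_1+\{g+\log(P/s)\}\,\#\{\text{nonzero groups of }z_\beta\}+d_\eta+2\sum_{b=1}^{d_\eta}\log(1+|z_{\eta,b}|).
\]
Both $\sum_{a\in\mathbb Z}e^{-|a|}$ and $\sum_{a\in\mathbb Z}(1+|a|)^{-2}$ are less than $e$. Therefore $\sum_ze^{-\mathcal L(z)}\le(1+s/P)^P\le e^s$.

For each $z$, the exponential of half the left side of \eqref{eq:kraft} below has mean one. By Markov's inequality and a union bound, there is an event $\mathcal T$ of probability at least $1-e^{-t}$ on which, for all $z$,
\begin{equation}\label{eq:kraft}
\sum_i\Bigl\{\log\frac{f_{z,i}}{p_i}(y_i)+B(p_i,f_{z,i})\Bigr\}\le2\{\mathcal L(z)+s+t\}.
\end{equation}

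\emph{Step 2: unbiased rounding.} Fix data in $\mathcal T\cap\mathcal T_0$ and $\theta\in\Theta$. We construct a random $z$, and $\E_z$ denotes expectation over this construction only. To \emph{round} a number means to replace it by one of its two neighboring integers, at random and without bias. Rounding has variance at most $1/4$ and preserves the mean absolute value.

Obtain $z_\eta$ by rounding the coordinates of $\sqrt n(\eta-\eta_0)$. Treat the groups $v$ of $\beta-\beta_0$ independently. With probability $a=1\wedge(\|v\|_2/\lambda_0)$, round the coordinates of $\sqrt n\,v/a$; otherwise set this group of $z_\beta$ to zero. Then $\|u'\|_\infty\le K+1$ and $\E_z(\beta',u',\xi')=(\beta,u,\log\pi)$.

A group $v\ne0$ contributes at most
\[
(1/a-1)\|v\|_2^2+ag/(4n)\le2\lambda_0\|v\|_2
\]
to the total variance $W$ of $(\beta',u',\xi')$. Its contribution to $\E_z\mathcal L(z)$ is at most
\[
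\sqrt{ng}\,\|v\|_2+a\{g+\log(P/s)\}\le2n\lambda_0\|v\|_2 .
\]
Using concavity of the logarithm for $z_\eta$, we obtain
\begin{equation}\label{eq:cost}
\begin{split}
W&\le2\lambda_0\|\beta-\beta_0\|_\G+d_\eta/(4n),\\
\E_z\mathcal L(z)&\le2n\lambda_0\|\beta-\beta_0\|_\G+d_\eta+2d_\eta\log\bigl(1+\sqrt{n/d_\eta}\,\|\eta-\eta_0\|_2\bigr).
\end{split}
\end{equation}
For fixed $(j,r)$, the entries $\beta'_{ljr}$ of $\beta'_{jr}$ belong to different groups, so they are independent. The total variance of $(x_i\beta'_{jr},u'_{jr})$ is therefore
\[
W_{ijr}=\sum_lx_{il}^2\operatorname{Var}(\beta'_{ljr})+\operatorname{Var}(u'_{jr}).
\]

\emph{Step 3: the effect of rounding.} The Hessian of $(\varphi,u)\mapsto\log f_j(y\mid\chi(\varphi),u)$ has norm at most $G_j(y)$, and $\chi(x_i\beta_{jr})=x_i\beta_{jr}$ for $j\in\Omega_i$. Taylor's formula and unbiasedness give
\begin{align*}
\E_z\log f_j(y_{ij}\mid w'_{ijr})&\ge\log f_j(y_{ij}\mid w_{ijr})-\tfrac12G_j(y_{ij})W_{ijr},\\
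\E_z\{\xi'_r-\operatorname{lse}(\xi')\}&\ge\log\pi_r-\tfrac12\E_z\|\xi'-\log\pi\|_2^2 .
\end{align*}
Now $\log f_{z,i}(y_i)$ is $\operatorname{lse}$ applied to the $k$ numbers $\xi'_r-\operatorname{lse}(\xi')+\sum_{j\in\Omega_i}\log f_j(y_{ij}\mid w'_{ijr})$. Since $\operatorname{lse}$ is convex and increasing,
\[
\E_z\log f_{z,i}(y_i)\ge\log f_{\theta,i}(y_i)-\tfrac12\E_z\|\xi'-\log\pi\|_2^2-\tfrac12\sum_r\sum_{j\in\Omega_i}G_j(y_{ij})W_{ijr}.
\]
On $\mathcal T_0$, the average over $i$ of the subtracted terms is at most $LW$. Moreover, \eqref{eq:tri}, \eqref{eq:up}, $|\chi'|\le1$ and the normalization of the design give
\[
\frac1n\sum_i\E_zB(p_i,f_{z,i})\ge\frac\nu n\sum_iB(p_i,f_{\theta,i})-LW .
\]
Apply $\E_z$ to \eqref{eq:kraft}. The left side in the lemma is then at most $2LW+2\{\E_z\mathcal L(z)+s+t\}/n$, and \eqref{eq:cost} completes the proof.\qed

\section{Proof of Theorems~\ref{th:lasso} and~\ref{th:group}(a)}

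In this proof the constants $C$ do not depend on $c_*$, which is chosen last.

\emph{Step 1: basic inequalities.} Let $r_i$ be the latent component of sample $i$, and put
\[
H=\frac1n\sum_iB(f_{0,i},f_{\hat\theta,i}),\qquad
A=\frac1n\sum_i\min_a\sum_{j\in\Omega_i}\|\hat w_{ija}-w_{0,ijr_i}\|_2^2 .
\]
Apply Lemma~\ref{l:key} with $p_i=f_{0,i}$. Apply it again, conditionally on the labels, with $p_i=\prod_{j\in\Omega_i}f_j(\cdot\mid w_{0,ijr_i})$. In the second case $f_{0,i}\ge e^{-K}p_i$. Also, if $Q_a$ are the components of $f_{\hat\theta,i}$, then $\int(p_if_{\hat\theta,i})^{1/2}\le\sqrt k\max_a\int(p_iQ_a)^{1/2}$. Additivity of $B$, Condition~\ref{c:reg} and $\log k\le K$ thus give
\[
\frac1n\sum_iB(p_i,f_{\hat\theta,i})\ge A/L^2-K .
\]
We also require that, for each $r$, every set of at most $k$ targets be jointly observed in at least $\zeta e^{-K}n/2\ge k\mu n$ samples with $r_i=r$. By Condition~\ref{c:cov} and the Chernoff bound, this fails with probability at most $km^k\exp(-\zeta e^{-K}n/8)$. These events and $\mathcal T_0$ hold together with probability at least $1-p_t$, and we work on their intersection.

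Put $U=\max\{\nu H,\ \nu A/L^2-2K\}\ge0$, $\Delta=\hat\beta-\beta_0$ and $\D=\D(\hat\theta)$. By \eqref{eq:est} and $\lambda\ge16L\lambda_0$,
\begin{equation}\label{eq:basic}
U+\lambda\|\hat\beta\|_\G\le\lambda\|\beta_0\|_\G+\tfrac\lambda2\|\Delta\|_\G+R(\hat\eta).
\end{equation}
The likelihood, the penalty and $U$ are invariant under relabeling. So \eqref{eq:basic} and its consequences hold for \emph{every} relabeling of $\hat\theta$. The triangle inequality and \eqref{eq:R} give
\begin{equation}\label{eq:slow}
U+\lambda\|\hat\beta\|_\G\le C\Xi .
\end{equation}
Since $\|\beta_0\|_\G-\|\hat\beta\|_\G\le2\|\Delta_S\|_\G-\|\Delta\|_\G$ and $\lambda\|\Delta_S\|_\G\le\rho\D$, we also have
\begin{equation}\label{eq:fast}
U+\lambda\|\Delta\|_\G\le C(\rho\D+\rho^2).
\end{equation}
Together with $\rho^2\le c_*q\lambda^2$, this yields
\begin{equation}\label{eq:tol}
\tau\|\Delta\|_\G^2\le Cc_*(\D^2+\rho^2).
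\end{equation}
It suffices to find a relabeling with $\D\le C\rho$. Then \eqref{eq:fast} bounds $\lambda\|\Delta\|_\G$, while \eqref{eq:up}, Lemma~\ref{l:des}(b) and \eqref{eq:tol} give
\[
\risk(\hat\theta)\le\frac Ln\sum_ie_i^2(\hat\theta)\le L(\kappa^2\D^2+\tau\|\Delta\|_\G^2)\le C\rho^2 .
\]

\emph{Step 2: the local case.} Suppose that $H\le\zeta/(2c_0^2)$. Since $\bar h^2(\hat\theta)\le H$, Lemma~\ref{l:curv}, \eqref{eq:fast} and \eqref{eq:tol} give a relabeling with
\[
\D^2\le C(\rho\D+\rho^2)+Cc_*\D^2 .
\]
Hence $\D\le C\rho$ for small $c_*$. By \eqref{eq:slow}, this settles alternative (i) of Condition~\ref{c:sig}. For any constant $\Gamma_0$, it also settles alternative (ii) when $\Gamma\le\Gamma_0$, provided that $c_*\Gamma_0^2$ is small.

\emph{Step 3: large gaps.} Assume (ii) and $\Gamma>\Gamma_0$. For each $r$, partition $\{i:r_i=r\}$ according to a minimizing index $a$ in the definition of $A$. Lemma~\ref{l:des}(a) gives a full class, with index $a(r)$ say. By Lemma~\ref{l:des}(b),
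\begin{equation}\label{eq:match}
\|(\hat\beta_{a(r)},\hat u_{a(r)})-(\beta_{0,r},u_{0,r})\|_2^2\le C\bigl(A+\tau\|\hat\beta_{a(r)}-\beta_{0,r}\|_\G^2\bigr).
\end{equation}
By \eqref{eq:slow} and (ii), the right side is at most
\[
C\{1+\Xi+\Xi^2/(q\lambda^2)\}\le C+Cc_*\Gamma^2 .
\]
Choose $\Gamma_0$ large and $c_*$ small, so that this is less than $\Gamma^2/4$. By the definition of $\Gamma$, the map $r\mapsto a(r)$ is then injective, and we relabel so that $a(r)=r$.

Sum \eqref{eq:match} over $r$ and use $\|\log\hat\pi-\log\pi_0\|_2^2\le kK^2$. With \eqref{eq:fast} and \eqref{eq:tol}, this gives
\[
\D^2\le C(1+\rho\D+\rho^2)+Cc_*\D^2,
\]
so $\D\le C(1+\rho)$. By \eqref{eq:fast}, it follows that $H\le C(\rho+\rho^2)$. Hence there is a constant $\rho_0>0$ such that Step 2 applies when $\rho\le\rho_0$. When $\rho>\rho_0$, the bound $\D\le C(1+\rho)$ already gives $\D\le C\rho$.

This proves \eqref{eq:main}. The stated rates follow by substituting $g$ and $P$, and by using $d_\eta\le2mk$ for the group lasso.\qed

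\section{Proof of Theorems~\ref{th:fixed} and~\ref{th:group}(b)}

Use Lemma~\ref{l:key} only with $p_i=f_{0,i}$. Then \eqref{eq:basic} and \eqref{eq:slow} hold with $U=\nu H$. Neither uses $|S|\le s$, so part (b) of Theorem~\ref{th:fixed} follows.

For part (a), relabel $\hat\theta$ so that \eqref{eq:margin} holds. For each $\epsilon>0$ there is $C_\epsilon$ such that, for all $x\ge0$,
\[
x\log x-x+1\le C_\epsilon(\sqrt x-1)^2+\epsilon\{x^\alpha-1-\alpha(x-1)\}.
\]
Indeed, both terms on the right are nonnegative, the second suffices for large $x$, and the first suffices on bounded intervals. Put $x=f_{0,i}/f_{\hat\theta,i}$ and integrate against $f_{\hat\theta,i}$. By \eqref{eq:up}, the expression in braces integrates to at most $\exp\{e_i^2(\hat\theta)\}-1$. This is at most $C_me_i^2(\hat\theta)$, because $e_i$ is bounded in terms of $m,k,K$. Averaging over $i$ and using \eqref{eq:margin} gives $\risk(\hat\theta)\le C_\epsilon H+\epsilon C_mc_0^2\risk(\hat\theta)$. For small $\epsilon$ we conclude that
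\begin{equation}\label{eq:KH}
\risk(\hat\theta)+\|\Delta\|_{Q_n}^2+\|\hat\eta-\eta_0\|_2^2\le C_mH .
\end{equation}
From \eqref{eq:basic},
\[
\nu H+\tfrac\lambda2\|\Delta_{S^c}\|_\G\le\tfrac{3\lambda}2\|\Delta_S\|_\G+R(\hat\eta).
\]
If $R(\hat\eta)\le\frac{3\lambda}2\|\Delta_S\|_\G$, then $\|\Delta_{S^c}\|_\G\le6\|\Delta_S\|_\G$, and the right side is at most $3\kappa\rho\|\Delta\|_{Q_n}$. Otherwise it is at most $2R(\hat\eta)$. In both cases, \eqref{eq:R} and \eqref{eq:KH} bound it by $C_m(\rho\sqrt H+\rho^2)$. Thus $H\le C_m\rho^2$, and the bounds on $\lambda\|\Delta\|_\G$ and $\risk(\hat\theta)$ follow.\qed

\section{Proof of Theorem~\ref{th:lower}}

\emph{Step 1: a prior.} Let $\epsilon\in(0,1)$ be a small constant. Choose $s/2$ of the $P/k$ groups of the first component uniformly at random. Fill them with independent signs multiplied by $(\epsilon\lambda_0^2/g)^{1/2}$, and call the resulting $d\times m$ matrix $V$. Then $\|V\|_2^2=\omega^2:=\epsilon s\lambda_0^2/2$ and $\|V\|_\G\le s\lambda_0$. Let $\theta_V$ be $\theta^*$ with $\beta_1^*$ replaced by $\beta_1^*+V$. Call $V$ \emph{good} if
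\[
\max_{i,j}|x_iV_j|\le K/2\qquad\text{and}\qquad\frac1n\sum_i\|x_iV\|_2^2\le4\omega^2 .
\]
By Hoeffding's inequality, the first requirement fails with probability at most
\[
2nm\exp\{-K^2g/(4\epsilon x_\infty^2s\lambda_0^2)\}\le1/4
\]
when $\epsilon\le K^2/4$. By Markov's inequality, the second fails with probability at most $1/4$.

For good $V$, at most $4n\omega^2/\delta^2\le2\epsilon n$ samples have $\|x_iV\|_2>\delta$. Any other sample that is $2\delta$-separated under $\theta^*$ is $\delta$-separated under $\theta_V$. Hence $\theta_V\in\mathcal V$ when $\epsilon\le\zeta/2$. Take as prior the law of $V$ conditioned on being good. By \eqref{eq:up}, the mutual information $\mathcal I$ between $V$ and the data satisfies
\[
\mathcal I\le\max_{V\text{ good}}\sum_i\KL(f_{\theta_V,i}\|f_{\theta^*,i})\le2L\epsilon\,ns\lambda_0^2 .
\]

\emph{Step 2: small balls.} Suppose that a ball of radius $\omega/2$ contains a possible value $V^\circ$ of $V$. If it also contains $V$, then $\langle V,V^\circ\rangle\ge\omega^2/2$. Under the unconditioned law, Hoeffding's inequality bounds the probability of this event by $e^{-sg/16}$. The event also forces the two supports to share at least $s/4$ groups, which has probability at most
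\[
2^{s/2}\{ks/(2P)\}^{s/4}=(2ks/P)^{s/4}.
\]
The smaller of these two bounds is at most $\exp(-c_kns\lambda_0^2)$, where $c_k>0$ depends only on $k$. Conditioning on $V$ being good at most doubles the probability.

\emph{Step 3: Fano's inequality.} We use the distance-based form of Duchi and Wainwright (2013): an event that has probability at most $p$ when $V$ and the data are made independent has probability at most $(\mathcal I+\log2)/\log(1/p)$ under their joint law. It follows from data processing applied to the indicator of the event. Thus
\[
\PP\Bigl(\min_r\|\tilde\beta_r-\beta_1^*-V\|_2\le\omega/2\Bigr)
\le\frac{2L\epsilon\,ns\lambda_0^2+\log2}{c_kns\lambda_0^2-\log(2k)} .
\]
Since $ns\lambda_0^2\ge\log(eP)$, the right side is at most $1/2$ for small $\epsilon$ and large $P$. This proves the first assertion.

For the second, let $\tilde\theta$ be the $\theta_V$, with $V$ good, that is closest to $(\tilde f_i)$ in average squared Hellinger distance. When $\theta_0$ is drawn from the prior, the triangle inequality gives
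\[
\bar h^2(\tilde\theta)\le\frac4n\sum_i\KL(f_{0,i}\|\tilde f_i).
\]
Every $\tilde\beta^\sigma-\beta_0$ has at most $2s$ nonzero groups, so $\tau\|\tilde\beta^\sigma-\beta_0\|_\G^2\le2s\tau\D^2(\tilde\theta^\sigma)$. For $q\ge Cs$, Lemma~\ref{l:curv} therefore yields $\bar h^2(\tilde\theta)\ge c\{1\wedge\min_\sigma\D^2(\tilde\theta^\sigma)\}$. Applying the preceding probability bound to $\tilde\theta$ completes the proof.\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barron AR, Huang C, Li JQ, Luo X (2008) The MDL principle, penalized likelihoods, and statistical risk. In: Festschrift in Honor of Jorma Rissanen.
\item Bellec PC, Lecu\'e G, Tsybakov AB (2018) Slope meets Lasso: improved oracle bounds and optimality. Annals of Statistics 46.
\item Chatterjee S, Barron A (2014) Information theory of penalized likelihoods and its statistical implications. arXiv:1401.6714.
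\item Devijver E (2015) An $\ell_1$-oracle inequality for the Lasso in finite mixture of multivariate Gaussian regression models. ESAIM: Probability and Statistics 19. arXiv:1410.4682.
\item Duchi JC, Wainwright MJ (2013) Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
\item van de Geer S (2013) Generic chaining and the $\ell_1$-penalty. Journal of Statistical Planning and Inference 143. arXiv:1205.3703.
\item Gordon SL, Jahn E, Mazaheri B, Rabani Y, Schulman LJ (2023) Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
\item Hennig C (2000) Identifiability of models for clusterwise linear regression. Journal of Classification 17.
\item Khalili A, Liu P, Nguyen H, Ho N (2026) Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.
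\item Kontorovich A (2025) On the tensorization of the variational distance. Electronic Communications in Probability 30.
\item Liang J, Chen K, Lin M, Zhang C, Wang F (2018) Robust finite mixture regression for heterogeneous targets. Data Mining and Knowledge Discovery 32. arXiv:2010.05430.
\item Lounici K, Pontil M, van de Geer S, Tsybakov AB (2011) Oracle inequalities and optimal inference under group sparsity. Annals of Statistics 39.
\item Lovitz B, Petrov F (2023) A generalization of Kruskal's theorem on tensor decomposition. Forum of Mathematics, Sigma 11.
\item Meynet C (2013) An $\ell_1$-oracle inequality for the Lasso in finite mixture Gaussian regression models. ESAIM: Probability and Statistics 17.
\item Neufeld A, Dharamshi A, Gao LL, Witten D (2024) Data thinning for convolution-closed distributions. Journal of Machine Learning Research 25.
\item Nguyen TT, Nguyen HD, Chamroukhi F, McLachlan GJ (2020) Non-asymptotic oracle inequalities for the Lasso in high-dimensional mixture of experts. arXiv:2009.10622.
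\item Oliveira RI (2016) The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields 166.
\item Pham T, Rinaldo A, Ho N (2026) Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation. arXiv:2612.08610.
\item St\"adler N, B\"uhlmann P, van de Geer S (2010) $\ell_1$-penalization for mixture regression models. Test 19:209--256.
\item Tahmasebi B, Motahari SA, Maddah-Ali MA (2018) On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.
\item Voroninski V, Xu Z (2016) A strong restricted isometry property, with an application to phaseless compressed sensing. Applied and Computational Harmonic Analysis 40.
\item Wang N, Zhang X, Mai Q (2023) Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.
\end{list}

\end{document}
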